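# Natural Gas Flow Equations: An MI-SOCP Relaxation That Is Exact on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operation and planning of gas networks rest on the nonlinear steady-state gas flow (GF) equations. Their mixed-integer second-order cone programming (MI-SOCP) relaxation is known to be exact when the cycles of the network neither overlap nor contain compressors. This work removes both conditions. We first show that the cost used so far fails, for some data, on every simple graph with overlapping cycles. We then replace it by a cost whose integer weights are chosen by the program itself. The resulting MI-SOCP has polynomial size. Whenever the GF equations are feasible within given positive pressure limits, its minimizers are exactly their solutions. This holds for any topology, any placement of compressors, and any number of fixed-pressure nodes, and the size does not depend on the injections. Finally, when all deliveries are made at fixed-pressure nodes, the GF problem is shown to be a convex minimization without binary variables.

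## I. Introduction

Gas-fired generators are increasingly used to follow renewable generation, so pipeline operators must assess their networks under widely varying demands. Pressure is lost to friction along pipes and is restored by compressors, which multiply it by a set ratio. The resulting *gas flow* (GF) equations are easy to solve on a tree. Transmission networks, however, can be meshed, can have compressors inside their loops, and can hold the pressure fixed at several nodes.

The GF solution is unique [1], [2], and it exists if the sign restrictions on squared pressures and compressor flows are ignored [3]. Iterative solvers with convergence guarantees are given in [4] and, on restricted domains, in [5]. A separate line of work seeks a finite conic program that describes the solution exactly, since such a program can also be embedded in planning problems. Without compressors in cycles, energy minimization provides one [2], [6]. For general networks, the pipe equations are relaxed to second-order cones, with one binary variable per flow direction [7].

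Singh and Kekatos [1, Th. 2] minimize the sum of absolute pressure drops over this relaxation. For a single fixed-pressure node, they prove exactness if no compressor lies on a cycle and no edge lies on two cycles. Their later result [2, Th. 3] is the strongest extension known to us. It admits compressors on non-overlapping cycles, provided gas does not circulate. The minimizer is then guaranteed to be correct only outside the cycles with compressors, and the remaining flows are found by bisection. Generic discretizations of quadratic constraints [8] apply to all networks, but they are approximate.

This work makes three contributions. First, Section IV-A shows that no fixed weighting of the pressure drops can dispense with the cycle condition of [1]. Second, Sections IV-B and IV-C give a cost under which the same relaxation is exact on every network. This is the main result (Theorem 2). It requires positive pressure limits and, per edge, a number of additional binary variables that is logarithmic in an explicit network constant. It also yields exact formulations of discrete planning problems. Third, Section IV-D gives a convex formulation for networks without fixed withdrawals, again with arbitrary cycles and compressors.

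*Notation:* Calligraphic symbols denote sets, $e_n$ is the $n$-th canonical vector, and $\mathbf 1_{\mathcal S}$ is the indicator vector of $\mathcal S$. Paths and cycles are simple and may traverse edges in either direction.

## II. Gas Flow Problem

A gas network is a connected directed graph $\mathcal G=(\mathcal N,\mathcal P)$ with $N\ge2$ nodes and $P$ edges. Parallel edges are allowed. The edges consist of compressors $\mathcal P_a$ with ratios $\alpha_\ell>0$, and a nonempty set $\mathcal L$ of pipes with friction coefficients $0<a_{\min}\le a_\ell\le a_{\max}$. We set $\alpha_\ell:=1$ on pipes.

Edge $\ell=(m,n)$ carries the flow $\phi_\ell$ from $m$ to $n$. Node $n$ has squared pressure $\psi_n$, called pressure for short. Pressures are given on a nonempty set $\mathcal N_r$ of reference nodes, and injections $q_n$ are given on the remaining nodes $\mathcal N_q$.

Let $A$ and $B$ be the $P\times N$ matrices whose rows for $\ell=(m,n)$ are $(e_m-e_n)^\top$ and $(\alpha_\ell e_m-e_n)^\top$, respectively. Subscripts $q$ and $r$ select the columns or entries indexed by $\mathcal N_q$ and $\mathcal N_r$. Since $\mathcal G$ is connected, $A_q$ has full column rank. With $\psi_r$ given, the linear constraints are

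$$A_q^\top\phi=q,\tag{1a}$$

$$\psi_n=\alpha_\ell\psi_m,\quad \phi_\ell\ge0\qquad \forall\,\ell=(m,n)\in\mathcal P_a,\tag{1b}$$

$$\underline\psi\le\psi_n\le\overline\psi\qquad\forall\, n\in\mathcal N,\tag{1c}$$

where $\underline\psi>0$. The limits may be operational ones or any loose bounds. Each pipe obeys the Weymouth equation

$$y_\ell:=\psi_m-\psi_n=a_\ell\phi_\ell|\phi_\ell|\qquad\forall\,\ell=(m,n)\in\mathcal L.\tag{2}$$

The symbol $y_\ell$ denotes the pressure drop whether or not (2) holds.

**Definition 1.** The GF problem is

$$\text{find }(\phi,\psi)\quad\text{s.t. (1), (2).}\tag{G1}$$

Two constants summarize the effect of the compressors. The *gain* $\gamma$ of a path or cycle is the product of $\alpha_\ell$ over its forward edges and $1/\alpha_\ell$ over its backward edges. Every gain lies in $[1/\Gamma,\Gamma]$, where

$$\Gamma:=\prod_{\ell\in\mathcal P_a}\max\{\alpha_\ell,1/\alpha_\ell\}.$$

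The *mismatch* of a cycle is $|\ln\gamma|$. The mismatch of a path from reference node $m$ to reference node $n$ is $|\ln(\gamma\psi_m/\psi_n)|$. Fix any $\delta\in(0,1]$ that does not exceed any nonzero mismatch.

Such a $\delta$ always exists, because there are finitely many paths and cycles. For rational data it is explicit. Suppose that all ratios $\alpha_\ell$ and all reference pressures are quotients of positive integers not exceeding $D$. Each mismatch then equals $|\ln(U/U')|$ for positive integers $U,U'\le D^{|\mathcal P_a|+2}$, so one may take

$$\delta=D^{-|\mathcal P_a|-2}.\tag{3}$$

## III. Stability of the GF Solution

The analysis needs a sensitivity bound that does not deteriorate as flows vanish. The next lemma provides it. Its proof, given in the appendix, is a quantitative form of the path argument of [9]; see also [2, Lemmas 2–3].

**Lemma 1.** *Let $R$ be a nonnegative diagonal $P\times P$ matrix. If $A_q^\top f=0$ and $v_r=0$, then*

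$$\|v\|_\infty\le\Gamma\,\|Bv-Rf\|_1 .$$

**Corollary 1.** *If $(\phi^*,\psi^*)$ solves (G1) and $(\phi,\psi)$ satisfies (1), then*

$$\|\psi-\psi^*\|_\infty\le\Gamma\sum_{\ell\in\mathcal L}\big|\,y_\ell-a_\ell\phi_\ell|\phi_\ell|\,\big|.$$

*Proof.* Apply Lemma 1 to $f=\phi-\phi^*$ and $v=\psi-\psi^*$. Take $R_\ell=0$ on compressors. On pipes, take $R_\ell\ge0$ such that $R_\ell f_\ell=a_\ell(\phi_\ell|\phi_\ell|-\phi^*_\ell|\phi^*_\ell|)$. ∎

This recovers the known uniqueness of the pressures and pipe flows. The transposed form of Lemma 1 will be used to round cost weights to integers.

**Lemma 2.** *For every nonnegative diagonal $R$ and every $\xi\in\mathbb R^{\mathcal N_q}$, there are $\lambda\in\mathbb R^P$ and $\pi\in\mathbb R^N$ such that*

$$B_q^\top\lambda=\xi,\qquad A\pi=R\lambda,\qquad \pi_r=0,\qquad \|\lambda\|_\infty\le\Gamma\|\xi\|_1 .$$

## IV. MI-SOCP Relaxation

As in [1] and [7], equation (2) is relaxed by assigning a direction to each pipe:

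$$\sigma_\ell\in\{-1,+1\},\qquad \sigma_\ell\phi_\ell\ge0,\qquad \sigma_\ell y_\ell\ge a_\ell\phi_\ell^2\qquad\forall\,\ell\in\mathcal L.\tag{4}$$

It remains to choose a cost that makes the last inequality tight. The theorems of this section are proved in the appendix.

### A. Limits of a Fixed Cost

The solver of [1] is the case $w_\ell=1$ of

$$\min\ \sum_{\ell\in\mathcal L}w_\ell|y_\ell|\quad\text{s.t. (1), (4).}\tag{G2}$$

An inexact four-node instance of its water-network analogue appears in [10]. The failure is in fact general.

**Theorem 1.** *Let $\mathcal G$ have one reference node, no compressors, and no parallel edges, and let some edge lie on two cycles. For any positive weights $w_\ell$, there are friction coefficients, injections, a reference pressure, and limits for which (G1) is feasible but no minimizer of (G2) solves it.*

Compressors add a second obstacle. If gas circulates around a cycle, the circulation can be reduced at unchanged pressures without violating (1) or (4). No cost that depends only on pressures can distinguish the two points. We therefore let the weights vary and include the flows in the cost.

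### B. Problem Reformulation

Fix a step $h>0$ and an integer $K\ge1$. Introduce an integer weight $c_n$ for each $n\in\mathcal N_q$ and an integer weight $d_\ell$ for each pipe. Introduce also continuous variables $\lambda\in\mathbb R^P$, $\pi\in\mathbb R^N$, and $(w_\ell,\mu_\ell,\nu_\ell)$ for each pipe. These are constrained by

$$B_q^\top\lambda=c,\qquad \pi_r=0,\tag{5a}$$

$$\pi_m=\pi_n\qquad\forall\,(m,n)\in\mathcal P_a,\tag{5b}$$

$$\lambda_\ell=\sigma_\ell w_\ell,\qquad \mu_\ell=\pi_m-\pi_n+hd_\ell\qquad\forall\,\ell=(m,n)\in\mathcal L,\tag{5c}$$

$$1\le w_\ell\le K,\qquad \mu_\ell^2\le4a_\ell w_\ell\nu_\ell\qquad\forall\,\ell\in\mathcal L,\tag{5d}$$

$$c_n,\ d_\ell\in\{-K,\dots,K\}.\tag{5e}$$

The proposed solver is

$$\min\ \rho:=c^\top\psi_q+\lambda^\top B_r\psi_r-q^\top\pi_q+\sum_{\ell\in\mathcal L}(\nu_\ell-hd_\ell\phi_\ell)\quad\text{s.t. (1), (4), (5).}\tag{G3}$$

Problem (G3) is an MI-SOCP. To see this, write $\sigma_\ell=2x_\ell-1$ with $x_\ell$ binary, and expand $c_n+K$ and $d_\ell+K$ in binary digits. Pressures and the $w_\ell$ are bounded, and pipe flows satisfy $a_\ell\phi_\ell^2\le\overline\psi$. Since $q$ and $\psi_r$ are data, every product outside the cones multiplies a binary variable by a bounded one. Such a product is described exactly by four linear inequalities [11].

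The program has two rotated cones per pipe and $O(P\log(2K))$ variables and linear constraints. Besides the directions, it uses at most $(N+P)\lceil\log_2(2K+1)\rceil$ binary variables.

The cost $\rho$ is a duality gap for minimizing $c^\top\psi_q-h\sum_\ell d_\ell\phi_\ell$ over the relaxation. The variable $w_\ell$ is the multiplier of the cone of pipe $\ell$. Because $w_\ell\ge1$, a zero gap makes every cone tight.

**Lemma 3.** *Every feasible point of (G3) satisfies*

$$\rho=\sum_{\ell\in\mathcal L}\left[w_\ell\big(\sigma_\ell y_\ell-a_\ell\phi_\ell^2\big)+\frac{(\mu_\ell-2a_\ell w_\ell\phi_\ell)^2}{4a_\ell w_\ell}+\Big(\nu_\ell-\frac{\mu_\ell^2}{4a_\ell w_\ell}\Big)\right].\tag{6}$$

*In particular,*

$$\rho\ \ge\ \sum_{\ell\in\mathcal L}\big|\,y_\ell-a_\ell\phi_\ell|\phi_\ell|\,\big|.\tag{7}$$

*Proof.* By (1b), $B\psi$ vanishes on compressors. Hence (5a) and (5c) give

$$c^\top\psi_q+\lambda^\top B_r\psi_r=\lambda^\top B\psi=\sum_{\ell\in\mathcal L}w_\ell\sigma_\ell y_\ell .$$

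By (1a) and (5a)–(5c),

$$q^\top\pi_q=\phi^\top A\pi=\sum_{\ell\in\mathcal L}(\mu_\ell-hd_\ell)\phi_\ell .$$

Thus $\rho=\sum_\ell(w_\ell\sigma_\ell y_\ell-\mu_\ell\phi_\ell+\nu_\ell)$, and completing the square gives (6). The three terms in the bracket are nonnegative. Inequality (7) follows because $w_\ell\ge1$ and, under (4), $\sigma_\ell y_\ell-a_\ell\phi_\ell^2$ equals the $\ell$-th term of (7). ∎

Enforcing network physics through a zero duality gap is the idea of Tasseff et al. [6], who use the energy of a network without pumps. That energy is not available when multiplicative compressors lie on cycles. Here it is replaced by a finite family of linear costs.

### C. Exactness of the Relaxation

The question is whether a finite family can serve the whole continuum of injections. Define

$$\tau:=\frac{\delta\,\underline\psi}{N},\qquad K_0:=8PN^2\Gamma^2\sqrt{\frac{a_{\max}\,\overline\psi}{\delta\,a_{\min}\,\underline\psi}} .$$

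Neither constant depends on $q$.

**Theorem 2.** *For any gas network, choose $h$ and $K$ with*

$$\sqrt{a_{\min}\tau}\le h\le2\sqrt{a_{\min}\tau},\qquad K\ge K_0 .$$

*Then the following hold for every real injection vector $q$.*

*(a) Every point satisfying (1) and (4) extends to a feasible point of (G3).*

*(b) A pair $(\phi,\psi)$ solves (G1) if and only if it extends to a feasible point of (G3) with $\rho=0$.*

*(c) If (G1) is feasible, then (G3) attains the value zero and every minimizer solves (G1). Otherwise, (G3) is infeasible or has a positive optimal value.*

By (a), problems (G2) and (G3) optimize over the same flows and pressures, and differ only in how they price them. Part (c) is the conclusion of [1, Th. 2] without either of its network assumptions. It also needs none of the three conditions of [2, Th. 3], and no correction step follows it.

For rational data, $h$ can be a power of two, and (3) gives

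$$\log K_0=O\Big(\log(2P)+(|\mathcal P_a|+1)\log D+\log\frac{a_{\max}}{a_{\min}}+\log\frac{\overline\psi}{\underline\psi}\Big).$$

Problem (G3) can therefore be written down in polynomial time, without any estimate of the solution. No accuracy parameter enters its size. Only the cost weights are discretized, so flows and pressures take their exact, generally irrational, values.

The difficult case in the proof is a cycle whose pipes all carry nearly zero flow. On such a cycle the required values $\mu_\ell=2a_\ell w_\ell\phi_\ell$ fall below any fixed step $h$, so plain rounding would need unboundedly many digits. The proof shows that these cycles have unit gain. It then builds their multipliers with $d_\ell=0$, from a potential that works at all flow scales at once.

*Remark 1.* Lemma 3 holds for all $h$ and $K$. A zero cost found with a small $K$ is thus already a certificate of exactness. Moreover, if (G1) is feasible, Corollary 1 and (7) give $\|\psi-\psi^*\|_\infty\le\Gamma\rho$ at every feasible point of (G3). This bounds the error of a solver that is stopped early.

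Because $h$ and $K$ serve all injections, the formulation extends to discrete decisions, such as committing gas-fired units or building pipes.

**Corollary 2.** *Let $q$ be an affine function of binary variables. Let further binary variables $b_\ell$ select candidate pipes, and suppose the network is connected without them. The set of decisions, together with their GF solutions, is the projection of the feasible set of an MI-SOCP with $O(P\log K_0)$ additional binary variables.*

*Proof.* Choose $h$ and $K=\lceil K_0\rceil$ for the network with all candidates built. They are valid for every subnetwork, since the proof of Theorem 2 uses $P$, $\Gamma$, $\delta$, $a_{\min}$, and $a_{\max}$ only as bounds.

Impose (1), (4), (5), and $\rho\le0$. For each candidate, add $\phi_\ell=b_\ell\phi_\ell$ and multiply both right-hand sides of (5c) by $b_\ell$. An unbuilt pipe then restricts no pressure and contributes only $\nu_\ell\ge0$ to $\rho$. Theorem 2(b) therefore applies to each decision.

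When $\rho=0$, (6) gives $|\mu_\ell|\le2K(a_{\max}\overline\psi)^{1/2}$ on built pipes. Summing (5b)–(5c) along a path from a reference node gives $|\pi_n|\le NK\big(2(a_{\max}\overline\psi)^{1/2}+h\big)$. With this bound, all new products can be linearized exactly. ∎

### D. Networks Without Fixed Withdrawals

Suppose $q\ge0$, so that gas leaves the network only at reference nodes. This covers gathering systems and networks whose delivery pressures are prescribed. In this case no binary variables are needed.

Use the physical pressures $p_n:=\sqrt{\psi_n}$, in which (1) is still linear. For each pipe $\ell=(m,n)$, define $g_\ell(t):=\operatorname{sgn}(t)\sqrt{2|\sinh t|/a_\ell}$ and

$$E_\ell:=\sup_{t\in\mathbb R}\Big\{t\phi_\ell+g_\ell(t)\big(e^{-t/2}p_m-e^{t/2}p_n\big)\Big\}.$$

Consider the cost

$$E(\phi,p):=\sum_{\ell\in\mathcal L}E_\ell-\frac12\sum_{\ell\in\mathcal P_a}\phi_\ell\ln\alpha_\ell-\sum_{n\in\mathcal N_r}(A^\top\phi)_n\ln p_n-\sum_{n\in\mathcal N_q}q_n\ln p_n .\tag{8}$$

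**Theorem 3.** *On the polyhedron (1), $E\ge0$, with equality exactly at the solutions of (G1). If $q\ge0$, then $E$ is convex on this polyhedron.*

Logarithms of pressures were used for tree networks in [12]. Pairing flows with logarithms of nodal variables in a homogeneous convex cost follows the convex program of [13] for exchange markets. We do not claim that (8) is representable by second-order cones.

## V. Numerical Example

The following instance can be checked by hand. Node 1 is the reference, with $\psi_1=105$, and the limits are $[20,120]$. The pipes, in order, are $(1,2)$, $(1,4)$, $(4,2)$, and $(3,4)$, all with $a_\ell=1$. Edge $(2,3)$ is a compressor with ratio $5/4$. The injections are $(q_2,q_3,q_4)=(-7,0,-1)$.

The GF solution has pressures $(105,80,100,96)$, pipe flows $(5,3,4,2)$, and compressor flow $2$. The cycles overlap, and gas circulates through nodes 2, 3, and 4. With unit weights, this solution costs $54$ in (G2).

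Now take pressures $(105,\,84.75,\,105.9375,\,92.75)$, pipe flows $(4.5,3.5,2.5,0)$, and zero compressor flow. This point satisfies (1) and (4) and costs $53.6875$. Hence (G2) is inexact.

For (G3), the choice $\delta=0.2$ gives $\tau=1$, and we take $h=2$. At the GF solution, set $\pi=0$ and $\lambda_{23}=0$. On the pipes, set $\lambda_\ell=w_\ell=2$, $\mu_\ell=4\phi_\ell$, and $\nu_\ell=2\phi_\ell^2$. Constraints (5) hold with $c=(-4,2,-2)$ and $d=(10,6,8,4)$, and

$$\rho=-312+420+108-216=0 .$$

Here $K=10$ suffices, which is far below $K_0$.

## VI. Conclusions

The conic relaxation of the GF equations can be made exact on every network with positive pressure limits, by an MI-SOCP whose size is polynomial and independent of the injections. A fixed weighting of the pressure drops cannot achieve this. The construction also gives exact formulations of discrete planning problems. Without fixed withdrawals, a convex program suffices.

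These results concern exactness and formulation size. The running time of (G3) on benchmark networks has not been tested. Whether an explicit conic cost can be exact on all networks using only the direction variables remains open.

## Appendix

### A. Proof of Lemma 1

Let $s:=Bv-Rf$. Allow an edge to be traversed forward if $f_\ell\ge0$ and backward if $f_\ell\le0$.

Every node can be reached from $\mathcal N_r$ in this way. Otherwise, let $\mathcal U\subseteq\mathcal N_q$ be the set of unreached nodes. By connectivity, some edge joins $\mathcal U$ to its complement. Each such edge carries strictly positive flow $f$ out of $\mathcal U$. This contradicts $\sum_{n\in\mathcal U}(A^\top f)_n=0$.

A forward step along $\ell=(m,n)$ gives $v_n\le\alpha_\ell v_m+|s_\ell|$. A backward step gives $v_m\le(v_n+|s_\ell|)/\alpha_\ell$. Chain these inequalities along a path that starts at a reference node, where $v$ vanishes. Each $|s_\ell|$ appears at most once, multiplied by the gain of a subpath. Hence $v_n\le\Gamma\|s\|_1$ for every $n$. The same argument for $(-f,-v)$ gives the lower bound. ∎

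### B. Proof of Lemma 2

First let $R$ have a positive diagonal. The linear map

$$(f,v_q)\mapsto(B_qv_q-Rf,\ A_q^\top f)$$

acts between spaces of equal dimension. On its kernel, Lemma 1 gives $v_q=0$, and then $f=0$. So the map is bijective, and so is its transpose

$$(\lambda,\pi_q)\mapsto(A_q\pi_q-R\lambda,\ B_q^\top\lambda).$$

Let $(\lambda,\pi_q)$ be the preimage of $(0,\xi)$ under the transpose, and set $\pi_r=0$. For an edge $\ell$, let $(f,v_q)$ be the preimage of $(e_\ell,0)$ under the first map. Then

$$\lambda_\ell=\lambda^\top(B_qv_q-Rf)=\xi^\top v_q-\pi_q^\top A_q^\top f=\xi^\top v_q .$$

Lemma 1 gives $\|v_q\|_\infty\le\Gamma$, so $|\lambda_\ell|\le\Gamma\|\xi\|_1$.

For general $R$, apply this to $R+\epsilon I$ and let $\epsilon\downarrow0$. The vectors $\lambda$ stay bounded. So do the vectors $\pi_q$, because $A_q$ has full column rank. Any limit point has the required properties. ∎

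### C. Proof of Theorem 1

Two distinct cycles that share an edge contain two nodes joined by three internally disjoint paths. Put one of these two nodes in $\mathcal S$ and all other nodes of the three paths in $\mathcal T$. Add the remaining nodes one at a time, each to the side of an already assigned neighbor. Both sides induce connected subgraphs, and the cut between them has $k\ge3$ edges.

Let $\ell_0$ be a cut edge of least weight, with ends $i\in\mathcal S$ and $j\in\mathcal T$. Assign the numbers $t_n=1,\dots,N$ first to $\mathcal T\setminus\{j\}$, then to $i$, then to $j$, and then to $\mathcal S\setminus\{i\}$. Orient every pipe from its higher to its lower number. Edge $\ell_0$ points into $\mathcal S$. As there are no parallel edges, all other cut edges point into $\mathcal T$.

Set $\psi_n^*=4N+t_n$. Let $\phi^*$ equal $k-1$ on $\ell_0$, $1$ on the other cut edges, and $Q\ge k$ on all remaining edges. Choose $a_\ell=y^*_\ell/(\phi_\ell^*)^2$, $q=A_q^\top\phi^*$, $\psi_r=\psi_r^*$, and the limits $[1,9N]$. Then $(\phi^*,\psi^*)$ solves (G1), and it is the only solution by Corollary 1. Its cost $J^*$ in (G2) does not depend on $Q$.

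Close each cut edge other than $\ell_0$ into a cycle, using a path in $\mathcal T$, the edge $\ell_0$, and a path in $\mathcal S$. Subtract one unit of flow around each of these $k-1$ cycles. The resulting $\phi$ satisfies (1a), vanishes on the cut, and lies in $[0,Q+k]$ elsewhere.

Let $\theta=(1+k/Q)^2\le4$. Let $\psi$ be $\theta(t-\mathbf 1_{\mathcal S})$, shifted by a constant to match the reference pressure. Its entries are within $4N$ of that pressure, so (1c) holds. Off the cut,

$$y_\ell=\theta y_\ell^*=a_\ell(Q+k)^2\ge a_\ell\phi_\ell^2 .$$

On $\ell_0$ the drop is $\theta(y_{\ell_0}^*+1)$, and on the other cut edges it is $\theta(y_\ell^*-1)\ge0$. So (4) holds with all $\sigma_\ell=+1$.

Since $k\ge3$ and $\ell_0$ has least weight, the cost of $(\phi,\psi)$ is at most $\theta(J^*-w_{\ell_0})$. For large $Q$ this is less than $J^*$. ∎

### D. Proof of Theorem 2

By (7), a feasible point with $\rho=0$ solves (G1). The main task is the converse.

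Let $(\phi,\psi)$ solve (G1). On pipes, set $\sigma_\ell=+1$ if $\phi_\ell\ge0$ and $\sigma_\ell=-1$ otherwise. Define the diagonal matrix $R$ by

$$R_\ell:=2a_\ell|\phi_\ell|=2\sqrt{a_\ell|y_\ell|}\ \text{ on pipes},\qquad R_\ell:=0\ \text{ on compressors}.$$

Put $W:=N\Gamma\ge2$ and $V:=W\Gamma\sqrt{Na_{\max}/a_{\min}}\ge W$. Note that $3PV\le K_0$.

Call a pipe *slow* if $|y_\ell|<\tau$, and *fast* otherwise. Step 1 rescales the pressures so that compressors and slow pipes can be treated together. Steps 2 and 3 construct multipliers on the slow and fast pipes. Step 4 makes $c$ integral.

**Step 1: Rescaling the pressures.** Let $\mathcal H$ be the subgraph formed by all nodes, all compressors, and the slow pipes. On a slow pipe,

$$|\ln(\psi_m/\psi_n)|\le|y_\ell|/\underline\psi<\delta/N .$$

On a compressor, $\ln(\psi_n/\psi_m)=\ln\alpha_\ell$. Sum these relations along a cycle of $\mathcal H$, or along a path of $\mathcal H$ between reference nodes. There are at most $N$ edges, so the mismatch is less than $\delta$. By the definition of $\delta$, it is zero.

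In each component of $\mathcal H$, choose a spanning tree and a root $o$. Take the root to be a reference node if the component contains one. Let $\gamma_n\in[1/\Gamma,\Gamma]$ be the gain of the tree path from $o$ to $n$. Since all cycles of $\mathcal H$ have unit gain, $\gamma_n=\alpha_\ell\gamma_m$ on every edge $\ell=(m,n)$ of $\mathcal H$.

The numbers $u_n:=\psi_n/\gamma_n$ lie in $(0,\Gamma\overline\psi]$ and have three properties:

- On a compressor $(m,n)$, $u_m=u_n$.
- On a slow pipe $\ell=(m,n)$, $u_m-u_n=y_\ell/\gamma_m$.
- At a reference node $n$, $u_n=u_o$, because the tree path from $o$ to $n$ has zero mismatch.

**Step 2: Slow pipes.** In each component, list the distinct values of $u$ as $t_1<\dots<t_k$, where $k\le N$. Define

$$H(t_j):=\sum_{i<j}\sqrt{t_{i+1}-t_i}.$$

Subadditivity of the square root and the Cauchy–Schwarz inequality give, for $i\le j$,

$$\sqrt{t_j-t_i}\ \le\ H(t_j)-H(t_i)\ \le\ \sqrt{N(t_j-t_i)}.\tag{9}$$

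Set

$$\pi^0_n:=2W\sqrt{\Gamma a_{\max}}\,\big(H(u_n)-H(u_o)\big).$$

By Step 1, $\pi^0$ vanishes at the reference nodes and agrees at the two ends of each compressor. By (9),

$$\|\pi^0\|_\infty\le2W\Gamma\sqrt{Na_{\max}\overline\psi}.\tag{10}$$

Set $d_\ell:=0$ on all slow pipes. If a slow pipe has $y_\ell\ne0$, define $\lambda_\ell^0:=(\pi^0_m-\pi^0_n)/R_\ell$. Since $H$ is increasing, $\lambda^0_\ell$ has the sign $\sigma_\ell$. Apply (9) with $|u_m-u_n|=|y_\ell|/\gamma_m$. The factor $\sqrt{|y_\ell|}$ cancels against the one in $R_\ell$, however small it is, and leaves

$$W\le W\sqrt{\frac{\Gamma a_{\max}}{\gamma_ma_\ell}}\le\sigma_\ell\lambda^0_\ell\le W\sqrt{\frac{N\Gamma a_{\max}}{\gamma_ma_\ell}}\le V .$$

If $y_\ell=0$, then $R_\ell=0$ and $\pi_m^0=\pi_n^0$. In this case set $\lambda_\ell^0:=\sigma_\ell W$.

**Step 3: Fast pipes.** On a fast pipe, $R_\ell\ge2\sqrt{a_{\min}\tau}\ge h$. The interval $[WR_\ell,2WR_\ell]$ thus has length at least $h$. So it contains $\sigma_\ell(\pi_m^0-\pi_n^0+hd_\ell)$ for some integer $d_\ell$. Define

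$$\lambda^0_\ell:=(\pi_m^0-\pi_n^0+hd_\ell)/R_\ell .$$

From (10) and $R_\ell\le2(a_{\max}\overline\psi)^{1/2}$,

$$|d_\ell|\le\frac{2WR_\ell+2\|\pi^0\|_\infty}{h}\le 8W\Gamma\sqrt{\frac{Na_{\max}\overline\psi}{a_{\min}\tau}}=\frac{K_0}{P}\le K .$$

Finally, set $\lambda^0_\ell:=0$ on compressors. Every pipe now satisfies

$$\pi_m^0-\pi_n^0+hd_\ell=R_\ell\lambda_\ell^0,\qquad W\le\sigma_\ell\lambda_\ell^0\le2V.\tag{11}$$

**Step 4: Rounding.** Obtain $c$ by rounding each entry of $B_q^\top\lambda^0$ to a nearest integer. The vector $\lambda^0$ is supported on pipes, where the entries of $B$ are $0$ or $\pm1$. Hence $|c_n|\le2PV+\tfrac12\le K$.

The error $\xi:=c-B_q^\top\lambda^0$ has $\|\xi\|_1\le N/2$. Lemma 2 provides $(\lambda^1,\pi^1)$ with

$$B_q^\top\lambda^1=\xi,\qquad A\pi^1=R\lambda^1,\qquad\pi_r^1=0,\qquad\|\lambda^1\|_\infty\le W/2 .$$

Set $\lambda:=\lambda^0+\lambda^1$ and $\pi:=\pi^0+\pi^1$. Then (5a) holds. So does (5b), because $R$ vanishes on compressors. By (11), the numbers $w_\ell:=\sigma_\ell\lambda_\ell$ satisfy

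$$1\le W/2\le w_\ell\le3V\le K .$$

Define $\mu_\ell$ by (5c) and set $\nu_\ell:=\mu_\ell^2/(4a_\ell w_\ell)$. All of (5) now holds. Moreover, (11) and $A\pi^1=R\lambda^1$ give

$$\mu_\ell=R_\ell\lambda_\ell=2a_\ell w_\ell\phi_\ell .$$

Each term of (6) therefore vanishes, and $\rho=0$. This proves (b).

For (a), take any point satisfying (1) and (4). Set $\lambda_\ell^0=\sigma_\ell W$ on pipes and $\lambda^0_\ell=0$ on compressors. Obtain $c$, $\lambda$, and $w$ as in Step 4, using Lemma 2 with $R=0$. Then (5) holds with $\pi$, $d$, $\mu$, and $\nu$ all zero.

For (c), the feasible case follows from (b) and (7). Suppose instead that (G1) is infeasible and (G3) is feasible. The pressures and pipe flows allowed by (1) form a polyhedron, since they are a projection of one. Those also allowed by (4) form a compact set. The right-hand side of (7) is continuous and positive on this set, so $\rho$ is bounded away from zero. ∎

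### E. Proof of Theorem 3

Each $E_\ell$ is a supremum of linear functions and hence convex. The second and third sums in (8) are linear, because reference pressures are fixed. The term $-q_n\ln p_n$ is convex when $q_n\ge0$. This proves the convexity claim.

Next, use the identity $\sum_n(A^\top\phi)_n\ln p_n=\sum_{\ell=(m,n)}\phi_\ell\ln(p_m/p_n)$. Together with (1a) and (1b), it gives

$$E=\sum_{\ell=(m,n)\in\mathcal L}\big[E_\ell-\phi_\ell\ln(p_m/p_n)\big].$$

Fix a pipe and drop its index. Put $t_0=\ln(p_m/p_n)$ and $\bar p=\sqrt{p_mp_n}$. Since $y=2\bar p^{\,2}\sinh t_0$, equation (2) is equivalent to $\phi=\bar p\,g(t_0)$. With $t=t_0+s$, the bracket equals

$$\sup_{s\in\mathbb R}\big\{s\phi-2\bar p\,g(t_0+s)\sinh(s/2)\big\}.\tag{12}$$

Taking $s=0$ shows that (12) is nonnegative. If it is zero, divide the expression in braces by $s$ and let $s\to0$ from each side. This gives $\phi=\bar p\,g(t_0)$.

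For the converse, it suffices to prove that

$$s\,g(t_0)\le2g(t_0+s)\sinh(s/2)\qquad\forall\, s,t_0\in\mathbb R.\tag{13}$$

Both sides are unchanged when $(s,t_0)$ is replaced by $(-s,-t_0)$, so let $s>0$. The two functions

$$g(t)e^{\pm t/2}=\operatorname{sgn}(t)\sqrt{|e^{\pm2t}-1|/a}$$

are increasing. Hence $g(t_0+s)\ge\theta g(t_0)$ for $\theta=e^{-s/2}$ and for $\theta=e^{s/2}$, and therefore for every $\theta$ between them. The value $\theta=s/(2\sinh(s/2))$ lies in this range, because its reciprocal is the mean of $e^x$ over $[-s/2,s/2]$. This proves (13). Thus (12) vanishes exactly when (2) holds. ∎

## References

[1] M. K. Singh and V. Kekatos, "Natural gas flow equations: Uniqueness and an MI-SOCP solver," in *Proc. American Control Conf.*, 2019, pp. 2114–2120. arXiv:1809.09025.

[2] M. K. Singh and V. Kekatos, "Natural gas flow solvers using convex relaxation," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 3, pp. 1283–1295, 2020.

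[3] S. Srinivasan, N. Panda, and K. Sundar, "On the existence of steady-state solutions to the equations governing fluid flow in networks," arXiv:2309.04494.

[4] T. Clees, N. Hornung, I. Nikitin, and L. Nikitina, "A globally convergent method for generalized resistive systems and its application to stationary problems in gas transport networks," in *Proc. SIMULTECH*, 2016.

[5] K. Dvijotham, M. Vuffray, S. Misra, and M. Chertkov, "Natural gas flow solutions with guarantees: A monotone operator theory approach," arXiv:1506.06075.

[6] B. Tasseff, R. Bent, M. A. Epelman, D. Pasqualini, and P. Van Hentenryck, "Exact mixed-integer convex programming formulation for optimal water network design," arXiv:2010.03422.

[7] C. Borraz-Sánchez, R. Bent, S. Backhaus, H. Hijazi, and P. Van Hentenryck, "Convex relaxations for gas expansion planning," *INFORMS J. Comput.*, vol. 28, no. 4, 2016.

[8] H. Dong and Y. Luo, "Compact disjunctive approximations to nonconvex quadratically constrained programs," Optimization Online, 2018.

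[9] M. Vuffray, S. Misra, and M. Chertkov, "Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows," in *Proc. IEEE Conf. Decision and Control*, 2015.

[10] M. K. Singh and V. Kekatos, "On the flow problem in water distribution networks: Uniqueness and solvers," arXiv:1901.03676.

[11] F. Glover, "Improved linear integer programming formulations of nonlinear integer problems," *Management Science*, vol. 22, no. 4, pp. 455–460, 1975.

[12] S. Misra, M. W. Fisher, S. Backhaus, R. Bent, M. Chertkov, and F. Pan, "Optimal compression in natural gas networks: A geometric programming approach," arXiv:1312.2668.

[13] N. R. Devanur, J. Garg, and L. A. Végh, "A rational convex program for linear Arrow–Debreu markets," *ACM Trans. Economics and Computation*, vol. 5, no. 1, 2016.
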